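Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A Stochastic Intermediate Gradient Method That Finds Its Own Exponent

**Abstract**—Intermediate gradient methods for composite convex problems with an inexact stochastic oracle depend on an exponent $p\in[1,2]$ that trades acceleration against error accumulation. Its best value is determined by the smoothness constant $L$ and the oracle error $\delta$. It is shown that, on a bounded set of known radius, this exponent need not be chosen. A single method attains, up to an absolute constant, the mean convergence rates for all $p$ simultaneously. It works in an arbitrary norm, uses no values of the function served by the oracle, and is given neither $L$, nor $\delta$, nor the noise level. A large deviation bound is proved for light-tailed noise. For strongly convex problems with such noise, a restarted version is obtained that needs the strong convexity parameter and the noise level, but not $L$ or $\delta$.

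Accelerated gradient methods attain the lower complexity bounds of smooth convex optimization [1], but they amplify systematic errors in the gradient. This amplification is unavoidable [2], which led to intermediate methods that accelerate only in part [3]. Gasnikov and Dvurechensky [4, 5] extended these methods to composite problems whose oracle has both a systematic error and random noise. The degree of acceleration is set by the user, and a wrong setting can cost a power of the number of iterations. The right setting depends on the systematic error, which repeated sampling does not reveal. It is therefore natural to ask whether a method that sees only noisy gradients can find this setting by itself, and at what price. We show that the price is a constant factor.

The setting is as follows. Let $E$ be a finite-dimensional space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Consider the problem

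$$\min_{x\in Q}\{\varphi(x):=f(x)+h(x)\},\tag{1}$$

where $Q\subseteq E$ is closed and convex, $f$ and $h$ are convex and continuous on $Q$, and $h$ is known explicitly. We write $x^*$ for a solution and $\varphi^*=\varphi(x^*)$. As in [4], suppose that to each $x\in Q$ there correspond $\tilde f(x)\in\mathbb R$ and $g(x)\in E^*$ with

$$0\le f(y)-\tilde f(x)-\langle g(x),y-x\rangle\le\frac L2\|y-x\|^2+\delta\qquad\forall y\in Q,\tag{2}$$

where $L>0$ and $\delta\ge0$. An oracle call at $x$ returns only a vector $G=g(x)+\xi$ such that, conditionally on the past,

$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|_*^2\le\sigma^2.\tag{3}$$

Let $d$ be a differentiable prox-function, 1-strongly convex on $Q$, and let $V(x,z)=d(x)-d(z)-\langle\nabla d(z),x-z\rangle$. Except in the strongly convex case, we assume that a point $x_0\in Q$ and a number $R>0$ are given such that

$$V(x,x_0)\le R^2/2\qquad\forall x\in Q.\tag{4}$$

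In particular, the diameter of $Q$ is at most $2R$. If (4) is known only for $x=x^*$, one can replace $Q$ by the subset on which it holds.

For prescribed $p\in[1,2]$ and known $L$ and $\sigma$, the method of [4] has mean error $O(LR^2/k^p+\sigma R/\sqrt k+k^{p-1}\delta)$ after $k$ iterations. A user who also knows $\delta$ can thus obtain $O(\mathcal E_k+\sigma R/\sqrt k)$, where

$$\mathcal E_k=\min_{p\in[1,2]}\left\{\frac{LR^2}{k^p}+k^{p-1}\delta\right\}.$$

Minimizing over $k^{p-1}\in[1,k]$ gives

$$\max\left\{\frac{LR^2}{k^2},\,2R\sqrt{\frac{L\delta}{k}},\,\delta\right\}\le\mathcal E_k\le\frac{LR^2}{k^2}+2R\sqrt{\frac{L\delta}{k}}+\delta.\tag{5}$$

On a Euclidean ball of large dimension, this rate cannot be improved even when all parameters are known (see [1–3]).

Adaptive methods are available for several parts of this class. The universal methods of [6, 7] adjust to the smoothness by means of deterministic function values, and the intermediate method of [7] takes $p$ as an input. The stochastic methods of [8, 9] adapt to smoothness and noise when the gradients are unbiased. Slowing down an accelerated method in response to noise was proposed in [10], and adaptive intermediate methods for other models of gradient error were studied in [11, 12].

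The closest result known to us is due to Rodomanov, Jiang, and Stich [13]. In the Euclidean case, given only the diameter, they attain the rate with $p=1$ by one method and the rate with $p=2$ by another. For $\delta=LR^2/k^2$ and $\sigma=0$, both of these guarantees are of order $LR^2/k$, whereas $\mathcal E_k=2LR^2/k^{3/2}$. Trying a grid of exponents would cost logarithmic factors, and the outputs would have to be compared without values of $f$.

Algorithm 1 below attains $O(\mathcal E_k+\sigma R/\sqrt k)$ under (2)–(4) with at most $11k$ oracle calls (Theorem 1). Algorithm 2 is its restarted version for strongly convex problems (Theorem 2). Algorithm 1 has the following features.

(1) Its only numerical inputs are $k$ and $R$. It needs no target accuracy and no initial guess for $L$, $\delta$, or $\sigma$, and its bounds contain no logarithmic factors.

(2) The bounds hold for every pair $(\delta,L)$ satisfying (2), and hence for the best such pair. This covers nonsmooth functions and functions with a Hölder gradient (see [2, 6]).

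(3) The norm and the prox-function are arbitrary, and (2) is required only on $Q$.

(4) It reports an estimate $\hat\varepsilon$ of its own accuracy. For $\sigma=0$, the true error is at most $\hat\varepsilon+\delta$, however much acceleration was used.

We now describe the method. It runs in phases. In each phase, $\Gamma/k^2$ is a guess at the attainable accuracy, and a number $s$ plays the role of $k^{p-2}$. A local test raises $s$ when the curvature demands it. Error accumulation need not be visible in any one step, so the method also maintains a sum $W$ that certifies the accuracy of the average of its accepted points. When $W$ becomes too large, the guess is increased and $s$ is reset.

The coupling of the points comes from [3, 4], and the two-step prox update from [8, 14]. The certificate is of the type studied in [15]. The random walk argument for a noisy test is related to [16], and restarts on shrinking balls are used as in [4, 17]. The new element is an averaging rule under which the certificate stays small for any admissible $s$, so that it can be used to control the acceleration.

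Put $A_j=j(j+1)/2$ and

$$\ell(G;x,u)=\langle G,x-u\rangle+h(x)-h(u).$$

For the current values of the iteration number $j$, the point $v$, and the number $\beta$, define

$$P(G)=\operatorname*{argmin}_{u\in Q}\{j\langle G,u\rangle+jh(u)+\beta V(u,v)\},$$

$$\psi(G,z)=\max_{u\in Q}\{j\,\ell(G;z,u)-\beta V(u,v)\}.$$

The maximum is attained at $u=P(G)$. Finally, let $\bar x_j=A_j^{-1}\sum_{i=1}^j i\,x_i$ and $\bar x_0=x_0$. Given an integer $k\ge2$, Algorithm 1 returns a point $\hat x$ and a number $\hat\varepsilon$.

## ALGORITHM 1: ADAPTIVE SIGM 1

**Step 1.** Obtain $G^0$ from the oracle at $x_0$, and find $x^\circ\in\operatorname{Argmin}_{u\in Q}\{\langle G^0,u\rangle+h(u)\}$. Let $\bar G$ be the mean of $k$ oracle answers at $x^\circ$. Set
$$\varepsilon^\circ=\max_{u\in Q}\ell(\bar G;x^\circ,u),\qquad\Gamma=\varepsilon^\circ,\qquad m=\lceil\log_2k\rceil,\qquad j=1.$$

**Step 2** (new phase). If $\Gamma\ge k^2\varepsilon^\circ$, return $\hat x=x^\circ$ and $\hat\varepsilon=\varepsilon^\circ$. Otherwise, set
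$$\beta=\Gamma/R^2,\quad v=x_0,\quad y=\bar x_{j-1},\quad s=2^{-m},\quad W=0,\quad c=0.$$

**Step 3** (trial). Set $b=sA_{j-1}/2$. Obtain $\tilde G$ at $\tilde x=\dfrac{by+jv}{b+j}$, and set $z=P(\tilde G)$. Obtain $G'$ at $x=\dfrac{by+jz}{b+j}$, and set $z'=P(G')$.

**Step 4.** If
$$\psi(G',z)+\frac\beta4\|z-z'\|^2\le\frac\Gamma k,\tag{6}$$
go to Step 5. Otherwise, reject the trial: decrease $c$ by one if $c>0$, or else double $s$. After a rejection, go to Step 7 if $s>1$ and to Step 3 if $s\le1$.

**Step 5.** If $W+\psi(G',x)>7\Gamma$, go to Step 7.

**Step 6** (acceptance). Set $x_j=x$ and $z_j=z$, and obtain a fresh answer $G_j$ at $x_j$. Update, in this order,
$$W:=W+\psi(G_j,x_j),\qquad v:=P(G_j),\qquad c:=c+1,$$
$$y:=\frac{(A_{j-1}-2b)\,y+(2b+j)\,x_j}{A_j}.$$
If $j=k$, return $\hat x=\bar x_k$ and $\hat\varepsilon=(2\Gamma+W)/A_k$. Otherwise, increase $j$ by one and go to Step 3.

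**Step 7** (end of phase). Set $\Gamma:=\max\{8\Gamma,W\}$ and go to Step 2.

Throughout, $C=10^4$. No attempt was made to reduce this constant.

**Theorem 1.** 1. *Under* (2)–(4), *Algorithm* 1 *makes at most* $11k$ *oracle calls, all at points of* $Q$, *and*

$$\mathbb E\varphi(\hat x)-\varphi^*\le C\min_{p\in[1,2]}\left(\frac{LR^2}{k^p}+\frac{\sigma R}{\sqrt k}+k^{p-1}\delta\right).$$

2. *Suppose also that, conditionally on the past, every call satisfies*

$$\mathbb E\exp(\|\xi\|_*^2/\sigma^2)\le e\tag{7}$$

*(for* $\sigma=0$, *this means* $\xi=0$*). Then, for every* $\Omega\ge1$, *with probability at least* $1-e^{-\Omega}$,

$$\max\{\hat\varepsilon,\ \varphi(\hat x)-\varphi^*\}\le C\left(\mathcal E_k+\sigma R\sqrt{\Omega/k}\right),$$

$$\varphi(\hat x)-\varphi^*\le\hat\varepsilon+\delta+14\,\sigma R\sqrt{\Omega/k}.$$

For the strongly convex case, we allow $Q$ to be unbounded and replace (4) by the following assumptions. The norm remains arbitrary.

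(i) The function $d$ is differentiable and 1-strongly convex on $E$, and $0\le d(x)\le\frac{\omega^2}2\|x\|^2$ for all $x\in E$.

(ii) For some $\mu>0$, we have $\varphi(x)-\varphi^*\ge\frac\mu2\|x-x^*\|^2$ on $Q$. This holds if $\varphi$ is $\mu$-strongly convex.

(iii) A point $u_0\in Q$ and a number $R_0\ge\|u_0-x^*\|$ are given.

Algorithm 2 takes $\omega$, $\mu$, $\sigma$, an accuracy $\varepsilon\in(0,\mu R_0^2/4]$, and a failure probability $\Lambda\in(0,1)$. It does not use $L$ or $\delta$.

## ALGORITHM 2: ADAPTIVE SIGM 2

**Step 1.** Set $N=\lceil\log_2(\mu R_0^2/(4\varepsilon))\rceil$ and $i=0$.

**repeat**

**Step 2.** Set
$$\varepsilon_i=2^{N-i}\varepsilon,\qquad r_i=2\sqrt{\varepsilon_i/\mu},\qquad Q_i=\{x\in Q:\|x-u_i\|\le r_i\},$$
$$\Omega_i=\ln\frac3\Lambda+N-i,\qquad k_i=2+\left\lceil\frac{64C^2\omega^2\sigma^2\Omega_i}{\mu\varepsilon_i}\right\rceil.$$

**Step 3.** Run Algorithm 1 on $Q_i$ with $x_0=u_i$, the prox-function $d(x-u_i)$, $R=\omega r_i$, and $k=k_i,2k_i,4k_i,\dots$, until a run returns $\hat\varepsilon\le\varepsilon_i/2$. Let $u_{i+1}$ be the point returned by this run, and increase $i$ by one.

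**until** $i>N$.

**Theorem 2.** *Assume* (2), (3), (7), *and* (i)–(iii), *and let* $\delta\le\varepsilon/(12C)$. *With probability at least* $1-\Lambda$, *Algorithm* 2 *produces a point* $u_{N+1}$ *with* $\varphi(u_{N+1})-\varphi^*\le\varepsilon$ *using*

$$O\left(\left(1+\sqrt{\frac{L\omega^2}{\mu}}\right)\ln\frac{\mu R_0^2}{\varepsilon}+\frac{\omega^2\left(L\delta+\sigma^2\ln(3/\Lambda)\right)}{\mu\varepsilon}\right)$$

*oracle calls.*

To compare this with [4, Theorem 3], let $\kappa=L\omega^2/\mu\ge1$ and let $\delta$ be of order $\varepsilon\kappa^{(1-p)/p}$. The deterministic part of our bound is then $O(\sqrt\kappa\ln(\mu R_0^2/\varepsilon)+\kappa^{1/p})$, in place of $O(\kappa^{1/p}\ln(\mu R_0^2/\varepsilon))$.

## PROOF OF THEOREM 1

Since $2b\le A_{j-1}$, all averaged points are convex combinations of points of $Q$.

We first count the calls. Each phase has $\varepsilon^\circ\le\Gamma<k^2\varepsilon^\circ$, and $\Gamma$ grows at least eightfold between phases, so there are at most $m$ phases. Within a phase, the rejections that decrease $c$ do not outnumber the acceptances. At most $m+1$ further trials either double $s$ or end the phase at Step 5. Hence there are at most $2k+m(m+1)$ trials in all. The number of calls is at most

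$$(k+1)+2\bigl(2k+m(m+1)\bigr)+k\le11k,$$

where we used $k\ge2^{m-1}+1$.

Write $\Delta(x)=\varphi(x)-\varphi^*$. We need two consequences of (2), valid for all $x,\tilde x,u\in Q$:

$$\varphi(x)-\varphi(u)\le\ell(g(x);x,u)+\delta,\tag{8}$$

$$\langle g(x)-g(\tilde x),x-u\rangle\le\frac L2\left(\|x-\tilde x\|^2+\|x-u\|^2\right)+2\delta.\tag{9}$$

Inequality (8) follows from the left inequality in (2) and $\tilde f(x)\ge f(x)-\delta$. For (9), let $l_x(u)=\tilde f(x)+\langle g(x),u-x\rangle$. By (2),

$$l_x(x)-l_{\tilde x}(x)\le\tfrac L2\|x-\tilde x\|^2+\delta,\qquad l_{\tilde x}(u)-l_x(u)\le\tfrac L2\|x-u\|^2+\delta,$$

and (9) is the sum of these inequalities. In addition, the optimality condition for $P(G)$ gives

$$j\,\ell(G;z,u)-\beta V(u,v)\le\psi(G,z)-\beta V(u,P(G))\qquad\forall z,u\in Q.\tag{10}$$

Denote the noise in $\tilde G$, $G'$, and $G_i$ by $\tilde\xi$, $\xi'$, and $\xi_i$. Let $Z$ be the largest of the four random variables

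$$kR\Bigl(\sum_{\text{all calls}}\|\xi\|_*^2\Bigr)^{1/2},\qquad k^2\bigl|\langle\bar G-g(x^\circ),x^*-x^\circ\rangle\bigr|,$$

$$\max_n\Bigl|\sum_{i\le n}i\langle\xi_i,x^*-x_i\rangle\Bigr|,\qquad\max_n\Bigl|\sum_{i\le n}i\langle\xi_i,x_i-z_i\rangle\Bigr|.$$

The last two sums run over accepted trials. The next two lemmas hold for every realization of the noise.

**Lemma 1.** *At any moment of a phase, if* $n$ *trials have been accepted since the start of the algorithm, then*

$$\sum_{i\le n}i\,\Delta(x_i)\le2\Gamma+W+A_n\delta+Z,\qquad W\le7\Gamma+3Z.\tag{11}$$

*The output satisfies*

$$\Delta(\hat x)\le\hat\varepsilon+\delta+2Z/k^2.\tag{12}$$

**Proof.** By (10), an accepted trial satisfies

$$j\,\ell(G_j;x_j,x^*)\le\psi(G_j,x_j)+\beta V(x^*,v)-\beta V(x^*,P(G_j)).$$

By (4), the sum of the left-hand sides over one phase is at most $W+\Gamma/2$. The final $W$ of a completed phase does not exceed the next value of $\Gamma$. Thus the completed phases together contribute at most $(\frac1{14}+\frac87)\Gamma$, where $\Gamma$ is the current value. It follows that

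$$\sum_{i\le n}i\,\ell(G_i;x_i,x^*)\le2\Gamma+W.$$

Together with (8) and the definition of $Z$, this gives the first inequality in (11).

For the second, $W=0$ at the start of a phase. An accepted trial has passed Step 5, and

$$\psi(G_j,x_j)-\psi(G',x_j)\le2kR\|\xi_j-\xi'\|_*\le3Z.$$

If the algorithm stops at Step 6, then (12) follows from (11), convexity, and $A_k\ge k^2/2$. If it stops at Step 2, then (12) follows from (8) with $x=x^\circ$ and $u=x^*$. ∎

Now consider a phase with $\Gamma\ge16k^2\mathcal E_k$. By (5),

$$\Gamma\ge16LR^2,\qquad\Gamma\ge16k^2\delta,\qquad\Gamma^2\ge1024\,k^3LR^2\delta.\tag{13}$$

Let $s^*$ be the smallest of the numbers $2^{-m},2^{-m+1},\dots,1$ that is at least $16L/\beta$. It exists by (13), and $s^*\le1/k+32LR^2/\Gamma$. Since $b\le sk^2/4$, every trial with $s\le s^*$ satisfies

$$k(j+b)\delta\le\frac54k^2\delta+\frac{8k^3LR^2\delta}{\Gamma}\le\frac\Gamma8.\tag{14}$$

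**Lemma 2.** *In a phase with* $\Gamma\ge16k^2\mathcal E_k$, *the following assertions hold.*

(a) *A trial with* $s=s^*$ *and* $\|\xi'-\tilde\xi\|_*\le\Gamma/(2k^{3/2}R)$ *satisfies* (6).

(b) *If* $Z\le\Gamma/6$, *then Step* 5 *does not end the phase while* $s\le s^*$.

**Proof.** (a) Since $z=P(\tilde G)$, we have $\psi(\tilde G,z)=-\beta V(z,v)$. Applying (10) to $\tilde G$ with $u=z'$ yields

$$\psi(G',z)\le j\langle G'-\tilde G,z-z'\rangle-\frac\beta2\|z-v\|^2-\frac\beta2\|z-z'\|^2.$$

Apply (9) with $u=(by+jz')/(b+j)\in Q$ and multiply by $j+b$. Since $j^2/(j+b)\le4/s^*\le\beta/(4L)$, we obtain

$$j\langle g(x)-g(\tilde x),z-z'\rangle\le\frac\beta8\left(\|z-v\|^2+\|z-z'\|^2\right)+2(j+b)\delta.$$

The noise satisfies

$$j\langle\xi'-\tilde\xi,z-z'\rangle\le\frac\beta8\|z-z'\|^2+\frac{2k^2}\beta\|\xi'-\tilde\xi\|_*^2\le\frac\beta8\|z-z'\|^2+\frac\Gamma{2k}.$$

These three inequalities and (14) imply (6).

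(b) Suppose that the phase began after $n$ acceptances and that a trial for iteration $j$ has reached Step 5 with $s\le s^*$. All earlier trials of the phase also had $s\le s^*$. The identity $\psi(G,x)=j\,\ell(G;x,z)+\psi(G,z)$ gives $W+\psi(G',x)=S_1+S_2+S_3$, where

$$S_1=\sum_{n<i<j}i\,\ell(g(x_i);x_i,z_i)+j\,\ell(g(x);x,z),$$

$$S_2=\sum_{n<i<j}i\langle\xi_i,x_i-z_i\rangle+j\langle\xi',x-z\rangle,$$

$$S_3=\sum_{n<i<j}\psi(G_i,z_i)+\psi(G',z).$$

Each $\psi$ is taken with the parameters of its own trial. By the definition of $Z$, we have $S_2\le4Z$.

To bound $S_3$, consider an accepted trial with number $i$. Apply (10) to its $G'$ with $u=P(G_i)$, and then use (6):

$$\begin{aligned}\psi(G_i,z)&\le\psi(G',z)+i\|G_i-G'\|_*\left(\|z-z'\|+\|z'-u\|\right)-\frac\beta2\|z'-u\|^2\\&\le\psi(G',z)+\frac\beta4\|z-z'\|^2+\frac{3i^2}{2\beta}\|G_i-G'\|_*^2\\&\le\frac\Gamma k+\frac{3k^2R^2}{\Gamma}\left(\|\xi_i\|_*^2+\|\xi'\|_*^2\right).\end{aligned}$$

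The current trial also satisfies (6), and $S_3$ has at most $k$ terms. Hence $S_3\le\Gamma+3Z^2/\Gamma$.

To bound $S_1$, note that $(j+b)x=jz+by$ in every trial. Convexity of $h$ and (8) therefore give

$$j\,\ell(g(x);x,z)\le-b\,\ell(g(x);x,y)\le b\left(\Delta(y)-\Delta(x)+\delta\right).\tag{15}$$

If an accepted trial with number $i$ changes $y$ to $y^+$, then convexity of $\varphi$ and the rule in Step 6 give

$$b\left(\Delta(y)-\Delta(x_i)\right)\le\frac{A_{i-1}}2\Delta(y)-\frac{A_i}2\Delta(y^+)+\frac i2\Delta(x_i).$$

For the current trial, we use $b(\Delta(y)-\Delta(x))\le\frac12A_{j-1}\Delta(y)$. These bounds telescope. The phase started from $y=\bar x_n$, and $A_n\Delta(\bar x_n)\le\sum_{i\le n}i\Delta(x_i)$. By (14), the terms $b\delta$ in (15) total at most $\Gamma/8$. Consequently, by (11) and (13),

$$S_1\le\frac12\sum_{i<j}i\,\Delta(x_i)+\frac\Gamma8\le\frac12\left(9\Gamma+\frac\Gamma{16}+4Z\right)+\frac\Gamma8.$$

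For $Z\le\Gamma/6$, we conclude that

$$W+\psi(G',x)\le\left(\frac92+\frac1{32}+\frac18+1\right)\Gamma+6Z+\frac{3Z^2}\Gamma<7\Gamma.\qquad∎$$

We turn to the probabilistic part. Fix $t>0$ and put

$$\Theta=\sigma Rk^{3/2},\qquad T=16k^2\mathcal E_k+6t\Theta.$$

Consider the first phase with $\Gamma\ge T$, if there is one. Let $\mathcal B$ be the event that this phase exists and that $s$ is doubled from the value $s^*$ during it.

Let $q>0$ bound the probability of $\|\xi'-\tilde\xi\|_*>3t\sigma$, conditionally on the history before a trial. By Lemma 2(a), each trial of this phase with $s=s^*$ is rejected with conditional probability at most $q$. We claim that

$$\mathbb P(\mathcal B)\le2q.\tag{16}$$

It suffices to consider $q\le1/2$. Put $\rho=q/(1-q)\le1$. When $s$ takes the value $s^*$, we have $c=0$. From that moment, define a process equal to $\rho^{c+1}$ while $s=s^*$, to 1 after $s$ is doubled, and to 0 after the phase or the algorithm ends in any other way. A rejection multiplies this process by $1/\rho$, and any other outcome multiplies it by at most $\rho$. Since $q/\rho+(1-q)\rho=1$, it is a nonnegative supermartingale with initial value $\rho$. Thus $\mathbb P(\mathcal B)\le\rho\le2q$.

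Suppose now that $Z\le t\Theta$ and that $\mathcal B$ does not occur. Then $Z\le T/6$. By the definition of $x^\circ$, (9), and (5),

$$\varepsilon^\circ\le\max_{u\in Q}\langle\bar G-G^0,x^\circ-u\rangle\le\frac52LR^2+2\delta+\frac{4Z}k<T.$$

By (11), a value $\Gamma<T$ is followed by a value at most $8T$. Hence the first value $\Gamma\ge T$, if it appears, is at most $8T$. With this value, either the algorithm stops at Step 2, or it starts a phase in which $s$ never exceeds $s^*$. By Lemma 2(b), such a phase never reaches Step 7. Therefore the final value of $\Gamma$ is at most $8T$.

If the output is made at Step 2, then $\hat\varepsilon\le8T/k^2$. If it is made at Step 6, then $\hat\varepsilon\le(9\Gamma+3Z)/A_k\le145T/k^2$. In both cases, (12) gives

$$\max\{\hat\varepsilon,\Delta(\hat x)\}\le146\left(16\mathcal E_k+\frac{6t\sigma R}{\sqrt k}\right),\qquad\Delta(\hat x)\le\hat\varepsilon+\delta+\frac{2t\sigma R}{\sqrt k}.\tag{17}$$

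Thus (17) fails with probability at most $\mathbb P(Z>t\Theta)+2q$. For $\sigma=0$, it holds almost surely, so assume $\sigma>0$.

Each of the last three quantities defining $Z$ is bounded by the maximal modulus of a martingale with at most $k$ increments. Each increment has modulus at most $2kR\|\xi\|_*$. The martingale property holds because $G_j$ is drawn after the decision to accept the trial.

Under (3), Markov's inequality for the first quantity and Doob's inequality for the other three give

$$\mathbb P(Z>t\Theta)\le\frac{11+3\cdot4}{t^2}.$$

We may take $q=4/(9t^2)$, so (17) fails with probability at most $24/t^2$. Since $\int_0^\infty\min\{1,24/t^2\}\,dt<10$,

$$\mathbb E\Delta(\hat x)\le146\left(16\mathcal E_k+\frac{60\,\sigma R}{\sqrt k}\right).$$

This proves the first part.

Under (7), pad the noise sequence with zeros to length $11k$. By Jensen's and Markov's inequalities, the first quantity in $Z$ exceeds $t\Theta$ with probability at most $e^{1-t^2/11}$.

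For the martingales, we use the following standard fact (see [18]): if $\mathbb E\zeta=0$ and $\mathbb Ee^{\zeta^2/a^2}\le e$, then $\mathbb Ee^{\lambda\zeta}\le e^{3\lambda^2a^2/4}$ for all real $\lambda$. Apply it conditionally with $a=2kR\sigma$. By the maximal inequality for nonnegative supermartingales, each of the other three quantities exceeds $t\Theta$ with probability at most $2e^{-t^2/12}$.

We may now take $q=2e^{1-9t^2/4}$, so (17) fails with probability at most $20e^{-t^2/12}$. For $t=7\sqrt\Omega$ and $\Omega\ge1$, this is at most $e^{-\Omega}$. The second part follows. ∎

## PROOF OF THEOREM 2

By (i), the prox-function $d(x-u_i)$ satisfies (4) on $Q_i$ with $x_0=u_i$ and $R=\omega r_i$. Apply the second part of Theorem 1, conditionally on the past, to the run with $k=2^lk_i$, taking $\Omega=\Omega_i+l$. Its conclusions hold for all runs outside an event of probability at most

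$$\sum_{i=0}^N\sum_{l\ge0}e^{-\Omega_i-l}\le\frac\Lambda3\left(1-e^{-1}\right)^{-2}\le\Lambda.$$

We work outside this event. Since $\Omega_i+l\le2^l\Omega_i$, the choice of $k_i$ ensures that $C\sigma R\sqrt{\Omega/k}\le\varepsilon_i/4$ in every run of stage $i$. Hence $\hat\varepsilon\le C\mathcal E_k+\varepsilon_i/4$. By (5), $R^2=4\omega^2\varepsilon_i/\mu$, and $\delta\le\varepsilon_i/(12C)$, the stage ends as soon as $k$ exceeds a constant multiple of

$$\sqrt{\frac{L\omega^2}\mu}+\frac{L\omega^2\delta}{\mu\varepsilon_i}.\tag{18}$$

We have $x^*\in Q_0$ because $r_0\ge R_0$. If $x^*\in Q_i$, the last inequality of Theorem 1 gives

$$\varphi(u_{i+1})-\varphi^*\le\frac{\varepsilon_i}2+\delta+\frac{\varepsilon_i}4\le\varepsilon_i.$$

For $i<N$, assumption (ii) then yields $\|u_{i+1}-x^*\|^2\le2\varepsilon_i/\mu=r_{i+1}^2$, so $x^*\in Q_{i+1}$. By induction, $\varphi(u_{N+1})-\varphi^*\le\varepsilon$.

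Since $k$ doubles from run to run, stage $i$ costs at most a constant multiple of the sum of $k_i$ and (18). It remains to sum over $i$, using

$$\sum_{i=0}^N\frac1{\varepsilon_i}\le\frac2\varepsilon,\qquad\sum_{i=0}^N\frac{\Omega_i}{\varepsilon_i}\le\frac{2\ln(3/\Lambda)+2}\varepsilon.\qquad∎$$

Note that Algorithm 2, unlike Algorithm 1, uses $\sigma$: it must know how long a run has to be before its certificate can be trusted. We do not know whether the corresponding rate for a fixed budget of calls can be attained without this input.
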